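# How Far Is Greedy Pruning from Exact Pruning? Sharp Bounds for BONSAI

Claude

*Autonomous unpublished manuscript*

## Abstract

BONSAI simplifies a Bayesian optimization candidate by greedily resetting coordinates to their defaults while the loss in acquisition value stays below a threshold. Its authors ask when this procedure matches exact pruning, which searches all subsets of coordinates. We answer the question in the worst case, for a single round, in terms of a condition number $\kappa\ge1$ of the acquisition gap that equals one for additive acquisitions. To be as sparse as exact pruning on $d$ coordinates, greedy pruning needs a threshold that is larger by a factor of
$$\Theta\Big(1+(\kappa-1)^2\log^2\big(1+\sqrt{\log d/\kappa}\,\big)\Big),$$
with universal constants. For every fixed $\kappa>1$, this factor grows as $(\log\log d)^2$. As $d\to\infty$, it tends to one if and only if $(\kappa-1)\log\log d\to0$. Arbitrarily large separations occur for both GP-UCB and expected improvement, with long lengthscales and suitably chosen noise-free data. Finally, among all rules that use polynomially many evaluations of the gap, the best achievable factor is $\Theta(\kappa)$.

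## 1 Introduction

Bayesian optimization (BO) is often applied to systems that already have a trusted default configuration. Each departure from that default has to be reviewed, so candidates with few changes are preferable. BONSAI (Daulton et al., 2026) produces such candidates by starting from an acquisition maximizer and repeatedly resetting the coordinate whose reset costs least. It stops when the total loss would exceed a threshold.

This greedy loop stands in for an exponential search over subsets. Daulton et al. prove that it removes the irrelevant changes when their lengthscales are infinite, or when the acquisition is additive with separated gaps. On low-dimensional benchmarks, they find that greedy and exact pruning return the same first candidate in 85.7% of runs. They leave a characterization beyond the per-coordinate picture to future work. We therefore ask: *once coordinates interact, how much more acquisition value must greedy pruning give up to match exact pruning, and how much of that loss can another rule avoid?*

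We measure interaction by a condition number $\kappa$ (Definition 4.1). It is finite whenever the acquisition maximizer is unique.

**Contributions.**

1. We determine the worst-case threshold inflation that greedy pruning needs, up to universal constants, for every $\kappa\ge1$ and $d\ge2$. It is of order $(\log\log d)^2$ for fixed $\kappa>1$, and of order $\kappa\log d$ when $\kappa\ge\max\{2,\log d\}$.
2. We show that greedy pruning is asymptotically exact in this sense precisely when $(\kappa-1)\log\log d\to0$.
3. We realize arbitrarily large separations with noise-free Gaussian process (GP) posteriors. BONSAI keeps a constant fraction of all coordinates, while exact pruning with a much smaller threshold keeps a bounded number.
4. We show that $2d$ evaluations suffice for inflation $\kappa^2$, and that polynomially many suffice for $28\kappa$ when $\kappa$ is known. Any factor below $\kappa$ requires exponentially many.

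## 2 Background

**Acquisition functions.** Let $\mathbb X\subset\mathbb R^d$ be a box. Let $\mu$ and $\sigma$ be the posterior mean and standard deviation of a zero-mean GP with kernel $k$ and reproducing kernel Hilbert space $\mathcal H_k$. GP-UCB uses $\alpha=\mu+\beta\sigma$ (Srinivas et al., 2010). Expected improvement (EI) uses $\alpha=\mathbb E(\mu+\sigma Z-y_{\max})_+$, where $Z$ is standard normal and $y_{\max}$ is the best observation (Jones et al., 1998).

**The gap rule.** Let $x^*$ maximize $\alpha$, and let $b$ be the largest current acquisition value among evaluated points. BONSAI accepts a point $x$ if
$$\alpha(x^*)-\alpha(x)\le\tau:=\rho\,(\alpha(x^*)-b),\qquad \rho\in[0,1).$$
A ratio between two thresholds $\tau$ is thus a ratio between two values of $\rho$.

## 3 Related Work

**Sparse BO.** Liu et al. (2023) encourage sparsity through penalties or an additional objective. Daulton et al. (2026) introduce the pruning problem studied here. Their finite-lengthscale bound certifies that certain reset sets are feasible, but does not compare the greedy output with the optimum.

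**Backward elimination.** Couvreur and Bresler (2000) and Ament and Gomes (2021) give conditions under which backward regression selects the optimal subset. That algorithm refits the remaining coefficients after each deletion, whereas BONSAI leaves them fixed. Ye et al. (2020) show that backward elimination of neurons lacks the guarantee they prove for forward selection. Ranking parameters by their individual effect on the loss goes back to LeCun et al. (1990).

**Greedy set optimization.** Das and Kempe (2011) and Elenberg et al. (2018) use conditioning to bound the gain of forward selection with refitting. Closest in form to our problem, Karaca et al. (2021) analyze greedy minimization of increasing set functions through curvature and the submodularity ratio. Acquisition gaps need not be increasing, however close $\kappa$ is to one. Chrobak et al. (2006) obtain a logarithmic bound for reverse greedy in the $k$-median problem by averaging over the available moves, which is also the first step of our upper bound.

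**Techniques.** Our upper bound adapts the dyadic argument behind the Rademacher–Menshov inequality (Rademacher, 1922; Menshov, 1923). Our lower bound uses the Hilbert matrix, the classical example for that inequality and for triangular truncation (Kwapień and Pełczyński, 1970). We also use the polynomial limit of flat kernels (Driscoll and Fornberg, 2002), continuous greedy (Calinescu et al., 2011), and a hidden-set argument in the style of Svitkina and Fleischer (2011).

## 4 Problem Setting

Fix one round, and let $[d]$ index the coordinates on which $x^*$ differs from the default $x^{\rm def}$. For $R\subseteq[d]$, let $G(R)$ be the acquisition value lost by resetting the coordinates in $R$. Exact pruning resets
$$\operatorname{ex}(\tau):=\max\{|R|:G(R)\le\tau\}$$
coordinates. The greedy path starts at $R_0=\emptyset$ and forms $R_{t+1}$ by adding a coordinate that minimizes $G(R_t\cup\{j\})$. BONSAI resets
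$$\operatorname{gr}(\tau):=\max\{t:G(R_s)\le\tau\text{ for all }s\le t\}$$
coordinates. Our bounds hold for every way of breaking ties.

For weights $w\in[0,\infty)^d$, write $w(R)=\sum_{j\in R}w_j$. Let $z_R$ be the vector with entries $\sqrt{w_j}$ on $R$ and zero elsewhere.

**Definition 4.1 (Conditioning).** The gap function $G$ is *$\kappa$-conditioned* if there are weights $w$ and a function $F\in C^2(\mathbb R^d)$ such that
$$G(R)=F(z_R)\ \text{ for all }R,\qquad F(0)=0,\qquad\nabla F(0)=0,\qquad 2I\preceq\nabla^2F\preceq2\kappa I.$$

In particular,
$$w(R)\le G(R)\le\kappa\,w(R).\tag{1}$$
The case $\kappa=1$ is the additive model of Daulton et al., and zero weights describe coordinates with infinite lengthscale. The definition concerns only the $2^d$ values of $G$, so $\alpha$ itself need not be concave. No pruning rule is told $w$ or $F$.

**Lemma 4.2 (Scope of the definition).**

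1. *Suppose $\alpha$ extends to a $C^2$ function on $\mathbb R^d$ with $2D\preceq-\nabla^2\alpha\preceq2\kappa D$ for a nonnegative diagonal matrix $D$. Then $G$ is $\kappa$-conditioned, even if $x^*$ lies on the boundary of $\mathbb X$.*
2. *If $G(R)>0$ for all $R\ne\emptyset$, then $G$ is $\kappa$-conditioned for some finite $\kappa$.*
3. *If $G$ is $\kappa'$-conditioned with positive weights and $\kappa>\kappa'$, then every gap function sufficiently close to $G$ is $\kappa$-conditioned.*

Our main quantity is the *worst-case inflation* $K(\kappa,d)$. It is the infimum of all $K\ge1$ such that $\operatorname{gr}(K\tau)\ge\operatorname{ex}(\tau)$ for every $\tau>0$ and every $\kappa$-conditioned $G$ on $[d]$.

## 5 Methodology

We compare BONSAI with two other rules. Both use only evaluations of $G$, and both always satisfy the gap rule.

**Sorted pruning.** Order the coordinates once by increasing $G(\{j\})$, evaluate every prefix, and return the longest feasible prefix. This takes at most $2d$ evaluations.

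**Continuous greedy pruning.** This rule is given $\kappa$, a failure probability $\delta$, and a threshold, which we write as $28\kappa\tau$. It first discards all coordinates with $G(\{j\})>\kappa\tau$. For a vector $u$ of probabilities on the remaining coordinates, let $R_u$ contain each $j$ independently with probability $u_j$, and put $\bar G(u)=\mathbb E\,G(R_u)$.

For each target size $r$, start at $u=0$ and repeat the following $N=\lceil\kappa d^3\rceil$ times:

1. Estimate each $\partial_j\bar G(u)=\mathbb E[G(R_u\cup\{j\})-G(R_u\setminus\{j\})]$ from $\lceil\kappa^2d^4\rceil$ fresh samples.
2. Add $1/N$ to the $r$ entries of $u$ with the smallest estimates.

Then draw $R_u$. Run this procedure $\lceil4\log(1/\delta)\rceil$ times for each $r$. Return the largest feasible set drawn, or $\emptyset$ if there is none.

## 6 Theoretical Analysis

All proofs are in Appendix A. Define
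$$\Lambda(\kappa,L):=1+(\kappa-1)^2\log^2\big(1+\sqrt{L/\kappa}\,\big).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 6.1 Sharp Bounds for Sequential Greedy Pruning

We first determine the inflation needed to achieve all but a $2^{-L}$ fraction of the optimal number of resets.

**Theorem 6.1 (Upper bound).** *There is a universal $C$ such that, for every $\kappa$-conditioned $G$, every $\tau>0$ and every integer $L\ge1$,*
$$\operatorname{gr}\big(C\Lambda(\kappa,L)\,\tau\big)\ge(1-2^{-L})\operatorname{ex}(\tau).$$

**Theorem 6.2 (Lower bound).** *There is a universal $c>0$ with the following property. For every $\kappa\ge1$, integer $L\ge1$ and $d\ge2^L$, there are a $\kappa$-conditioned $G$ with quadratic $F$ and a threshold $\tau>0$ such that*
$$\operatorname{gr}\big(c\Lambda(\kappa,L)\,\tau\big)<(1-2^{-L})\operatorname{ex}(\tau).$$

Take $L=\lfloor\log_2d\rfloor+1$ in the first theorem and $L=\lfloor\log_2d\rfloor$ in the second. Since $\Lambda(\kappa,aL)\le a\Lambda(\kappa,L)$ for $a\ge1$, we obtain the following.

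**Corollary 6.3 (Worst-case inflation).** *For all $\kappa\ge1$ and $d\ge2$,*
$$K(\kappa,d)\asymp1+(\kappa-1)^2\log^2\big(1+\sqrt{\log d/\kappa}\,\big).$$

The hard instances contain about $\log d$ blocks of light coordinates, with geometrically decreasing sizes, and one heavy *trigger* coordinate per block. A good solution resets the blocks and keeps the triggers. However, each trigger becomes almost free to reset just as its block is finished. Greedy pruning takes it, which raises the price of the later blocks.

The interactions between blocks and triggers form a Hilbert matrix. Its norm is bounded, which keeps $\kappa$ small. The greedy path is exposed to its triangular part, whose norm is logarithmic in the number of blocks. This is the source of $\log\log d$.

We can also locate the boundary at which the inflation disappears.

**Theorem 6.4 (When greedy matches exact).** *For any sequence $\kappa_d\ge1$, as $d\to\infty$,*
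$$K(\kappa_d,d)\to1\quad\Longleftrightarrow\quad(\kappa_d-1)\log\log d\to0.$$

### 6.2 A Separation for GP-UCB and EI

The obstruction arises for actual posteriors under a correctly specified model.

**Theorem 6.5 (GP realization).** *Fix $\kappa>1$, $K\ge1$, $\rho\in(0,1)$ and $B,\beta>0$, and use the squared exponential or Matérn-$5/2$ kernel. There are constants $k_0$ and $c_0>0$ such that the following holds for all large $d$, with $\mathbb X=[-2,2]^d$ and $x^{\rm def}=0$.*

*There are a common lengthscale, an objective with $\|f\|_{\mathcal H_k}\le B$, and $O(d^2)$ noise-free observations, including one at the default, such that at every exact GP-UCB maximizer:*

1. *the gap function is $\kappa$-conditioned;*
2. *exact pruning with relative threshold $\rho/K$ keeps at most $k_0$ changes;*
3. *BONSAI with relative threshold $\rho$ keeps at least $c_0d$ changes.*

*Statements 2 and 3 also hold for EI.*

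### 6.3 The Best Possible Pruning Rule

Other rules avoid the dependence on $d$, but linear dependence on $\kappa$ is necessary.

**Theorem 6.6 (Optimal inflation).** *Let $G$ be $\kappa$-conditioned and let $\tau>0$.*

1. *Sorted pruning with threshold $\kappa^2\tau$ resets at least $\operatorname{ex}(\tau)$ coordinates.*
2. *Continuous greedy pruning with threshold $28\kappa\tau$ does so with probability at least $1-\delta$, using $\operatorname{poly}(d,\kappa)\lceil\log(1/\delta)\rceil$ evaluations.*

*Conversely, fix $1\le K<\kappa$. There is $c'>0$ such that the following holds for all large $d$. For every randomized rule that sees $G$ only through at most $e^{c'd}$ evaluations, there are a $\kappa$-conditioned $G$ and a $\tau>0$ on which it returns a set with $|R|\ge\operatorname{ex}(\tau)$ and $G(R)\le K\tau$ with probability at most $e^{-c'd}$.*

## 7 Discussion

At bounded condition number, greedy pruning loses only a factor $O((\log\log d)^2)$ in the threshold. This is consistent with the close agreement observed by Daulton et al. It cannot be improved to a dimension-free guarantee at any fixed level of interaction.

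There is an inexpensive remedy: run sorted pruning alongside BONSAI and return the sparser candidate. This adds at most $2d$ evaluations and never returns a denser candidate in that round. Its inflation is $O(\min\{\kappa^2,\kappa\log d\})$. The regret theorem of Daulton et al. still applies, because the gap rule is its only requirement on the pruning step.

Our results have several limitations. They concern one round and the acquisition gap, and do not address the sparsest near-optimal point of the true objective. The GP example uses a designed data set, which we do not claim BONSAI would collect itself. For small $\kappa$, large separations require enormous dimensions, as Theorem 6.1 shows they must. We have not measured $\kappa$ on fitted models, and continuous greedy pruning is too expensive as stated for practical use.

## Appendix A: Proofs

Throughout, $\gamma:=\kappa-1$.

### A.1 Preliminaries

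After rescaling coordinates, Definition 4.1 is equivalent to $G(R)=\Phi(\mathbf 1_R)$ for some $\Phi\in C^2(\mathbb R^d)$ with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and
$$2\operatorname{diag}(w)\preceq\nabla^2\Phi\preceq2\kappa\operatorname{diag}(w).$$
If $w_j=0$, then $\Phi$ does not depend on coordinate $j$, and we add $z_j^2$ when passing from $\Phi$ to $F$.

We use two inequalities:
$$G(R\cup\{j\})-G(R\setminus\{j\})\le\sqrt{w_j}\,\partial_jF(z_R)+\kappa w_j,\qquad\|\nabla F\|^2\le4\kappa F.\tag{2}$$
The first follows from smoothness if $j\notin R$, and from convexity if $j\in R$. The second follows from smoothness and $F(z-\nabla F(z)/(2\kappa))\ge0$.

**Proof of Lemma 4.2.** For part 1, put $s=x^{\rm def}-x^*$ and $c_j=-s_j\partial_j\alpha(x^*)$. Optimality on the box gives $c_j\ge0$. Take
$$\Phi(u)=\alpha(x^*)-\alpha(x^*+s\odot u)+\sum_jc_j(u_j^2-u_j),\qquad w_j=D_{jj}s_j^2+c_j.$$

For the other parts, let $\chi$ be convex and $C^2$ with bounded second derivative, with $\chi=0$ on $(-\infty,0]$ and $\chi(1)=1$. For $R\ne\emptyset$, define
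$$\chi_R(u)=\chi\Big(1-|R|+\sum_{j\in R}u_j-\sum_{j\notin R}u_j\Big).$$
This convex function equals one at $\mathbf 1_R$, vanishes at the other vertices, and has zero gradient at the origin.

For part 2, take $\Phi=\eta\|u\|^2+\sum_{R\ne\emptyset}(G(R)-\eta|R|)\chi_R$ with small $\eta>0$. For part 3, add small multiples of the $\chi_R$ to $\Phi$ and shrink the weights slightly. The change in the Hessian is uniformly small. ∎

### A.2 Upper Bounds for Greedy Pruning

Let $O$ satisfy $G(O)\le\tau$ and $|O|=r=\operatorname{ex}(\tau)\ge1$. By (1), $w(O)\le\tau$. Continue the greedy path until every coordinate is reset, and list $O$ as $o_1,\dots,o_r$ in *reverse* order of entry. Then $o_1,\dots,o_{r-t}\notin R_t$ for all $t<r$.

Fix $1\le T\le r$ and integers $0=n_0<n_1=1<n_2<\cdots$. For $t<T$, assign the step from $R_t$ to *phase* $i$ if $n_i\le r-t<n_{i+1}$. For each of the $P$ phases that occur, put
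$$B_i=\{o_j:n_{i-1}<j\le n_i\},\qquad\theta_i=\frac{n_{i+1}-n_i}{n_i-n_{i-1}}.$$
Let $W_1=\sum_i\theta_iw(B_i)$, $W_2=\sum_i\theta_i^2w(B_i)$ and $\Gamma=\max_{t\le T}G(R_t)$.

**Lemma A.1.** *For every integer $J\ge0$,*
$$\Gamma\le\kappa W_1+Z\sqrt{W_2\Gamma},\qquad Z:=\gamma J+2\sqrt{\kappa\lfloor2^{-J}P\rfloor}.$$

*Proof.* Let $\Pi_i$ be the projection onto the coordinates in $B_i$. Let $g_i$ be the largest value of $\|\Pi_i\nabla F(z_{R_t})\|$ during phase $i$, attained at the set $S_i$.

Every element of $B_i$ is available throughout phase $i$. Averaging (2) over $B_i$, each greedy increment in that phase is at most
$$\frac{g_i\sqrt{w(B_i)}+\kappa w(B_i)}{|B_i|}.$$
This bound is nonnegative, and the phase has at most $\theta_i|B_i|$ steps. By Cauchy–Schwarz, $\Gamma\le\kappa W_1+\sqrt{W_2}\,\|g\|$. It remains to show that $\|g\|\le Z\sqrt\Gamma$.

Relabel the phases $1,\dots,P$ in time order. Then $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_P$. Write $z_i=z_{S_i}$. The map $\Psi(z)=\nabla F(z)-(\kappa+1)z$ is $\gamma$-Lipschitz. Since $B_i\cap S_i=\emptyset$, we have $\Pi_i\nabla F(z_{i'})=\Pi_i\Psi(z_{i'})$ for all $i'\le i$. With $i_l=2^l\lfloor i/2^l\rfloor$, it follows that
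$$\Pi_i\nabla F(z_i)=\Pi_i\nabla F(z_{i_J})+\sum_{l=0}^{J-1}\Pi_i\big(\Psi(z_{i_l})-\Psi(z_{i_{l+1}})\big).$$

Fix $l$ and group the indices $i$ by the interval $(i_{l+1},i_l]$. Distinct nonempty intervals are disjoint, and the projections $\Pi_i$ have orthogonal ranges. Hence
$$\sum_i\big\|\Pi_i\big(\Psi(z_{i_l})-\Psi(z_{i_{l+1}})\big)\big\|^2\le\gamma^2\sum_{\text{intervals }(a,a']}w(S_{a'}\setminus S_a)\le\gamma^2w(S_P)\le\gamma^2\Gamma.$$
Likewise, $i_J$ takes at most $\lfloor2^{-J}P\rfloor$ nonzero values, so (2) gives
$$\sum_i\|\Pi_i\nabla F(z_{i_J})\|^2\le4\kappa\Gamma\lfloor2^{-J}P\rfloor.$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 6.1.** Take $T=\lceil(1-2^{-L})r\rceil$ and $n_i=2^{i-1}$ for $i\ge1$, so that $\theta_i\le2$. For $t<T$ we have $2^{-L}r<r-t\le r$, so $P\le L+1$.

Choose $J=\max\{0,\lceil\log_2(P/\kappa)\rceil\}$. Lemma A.1 gives
$$\Gamma\le2\kappa W_1+Z^2W_2\lesssim\big(\gamma^2J^2+\kappa\min\{P,\kappa\}\big)\tau.$$
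If $J\ge1$, then $L/\kappa>1/2$ and $J\lesssim\log(1+\sqrt{L/\kappa})$. The term $\kappa\min\{P,\kappa\}$ is at most $4$ when $\kappa\le2$. When $\kappa>2$, it is at most $8\gamma^2\min\{L/\kappa,1\}\lesssim\Lambda(\kappa,L)$. Thus $\Gamma\lesssim\Lambda(\kappa,L)\tau$, and any threshold of at least $\Gamma$ permits $T$ greedy steps. ∎

**Proof of Theorem 6.4, sufficiency.** Fix an integer $a\ge2$ and take $T=r$. If $r\le a^2$, let all the sets $B_i$ be singletons.

Otherwise, choose $j_0\le a^2$ with $w_{o_{j_0}}\le\tau/a^2$. Let the first $j_0$ lengths $n_i-n_{i-1}$ equal one, and let the next equal $a$. Obtain each later length by multiplying the previous one by $1+1/a$ and rounding up. Then $\theta_{j_0}=a$, and every other $\theta_i$ is at most $1+2/a$.

In both cases,
$$W_1\le(1+3/a)\tau,\qquad W_2\le5\tau,\qquad P=O_a(\log d).$$
Take $J=\lfloor\log_2P\rfloor+1$. If $\gamma\log\log d\to0$, then $\kappa\to1$ and $Z=\gamma J\to0$. Lemma A.1 gives $\limsup K(\kappa_d,d)\le1+3/a$. Let $a\to\infty$. ∎

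### A.3 Prescribing the Greedy Path

Our examples give each coordinate a vector $y_j$ in a Hilbert space and a weight $w_j$, and set
$$G(R)=w(R)+\Big\|\sum_{j\in R}y_j\Big\|^2.$$
A group of coordinates has *Bessel bound* $\gamma'$ if $\|\sum_jx_jy_j\|^2\le\gamma'\sum_jw_jx_j^2$ for all $x$ supported on the group. By Cauchy–Schwarz, Bessel bounds add under disjoint unions. A total bound of $\gamma$ makes $G$ $\kappa$-conditioned, with quadratic $F$.

Call $v=\sum_{j\in R}y_j$ the *residual*. The increase in $G$ from resetting a further coordinate $j$, which we call its *price*, is
$$w_j+\|y_j\|^2+2\langle v,y_j\rangle.$$

Let $1\le p\le m$ be integers and let $\lambda>0$. Take orthonormal vectors $h_p,\dots,h_m$ and vectors $v_p,\dots,v_{m+1}$. Define
$$\xi_i=v_{i+1}-v_i-h_i,\qquad\omega_i=\|v_i+h_i\|^2-\|v_{i+1}\|^2.$$
Assume that $\omega_i>0$ and that the following hold for $p\le i\le j\le m$.

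- **(S1)** $\langle v_i,h_i\rangle$ is nondecreasing in $i$, and $\langle v_i,h_j\rangle\ge3^{i-j}\langle v_i,h_i\rangle$.
- **(S2)** $\langle v,\xi_j\rangle\ge\langle v_j+h_j,\xi_j\rangle$ for $v=0$, and for $v=v_i+sh_i$ with $s\in[0,1]$.
- **(S3)** Either $\langle v_p,h_p\rangle\ge1/2$, or $v_p=0$ and $\lambda\ge1$.

For an integer $N\ge1$, put
$$N_i=9^{m-i}N,\qquad Q_i=\lambda+2\langle v_i,h_i\rangle\ge1,\qquad\zeta_i=3Q_i/N_i.$$
The $\zeta_i$ are strictly increasing. Create the following coordinates, where $N_0\ge\max\{1,2\|v_p\|^2\}N_p$.

| Group | Number | Vector of each | Weight of each |
|---|---|---|---|
| Start block | $N_0$ | $v_p/N_0$ | $\lambda\lVert v_p\rVert^2/N_0$ |
| Block $i$ | $N_i$ | $h_i/N_i$ | $\lambda/N_i$ |
| Trigger $i$ | $1$ | $\xi_i$ | $\omega_i+\zeta_i$ |

The start block has Bessel bound $1/\lambda$, or zero if $v_p=0$. The other blocks together have Bessel bound $1/\lambda$.

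**Lemma A.2.** *Greedy pruning resets the start block, block $p$, trigger $p$, block $p+1$, trigger $p+1$, and so on. Each chosen price is at most $\zeta_m$. It is strictly smaller than the price of every remaining coordinate outside the chosen group.*

*Proof.* Suppose the order has been followed and a fraction $s$ of block $i$ has been reset, so that $v=v_i+sh_i$. The prices are as follows.

- A remaining element of block $i$ has price $(Q_i+2s+1/N_i)/N_i<\zeta_i$, because $s\le1-1/N_i$.
- By (S1), an element of block $j>i$ has price greater than $3^{i-j}Q_i/N_j\ge\zeta_i$.
- Since $\omega_j+\|\xi_j\|^2=-2\langle v_j+h_j,\xi_j\rangle$, trigger $j\ge i$ has price $\zeta_j+2\langle v-v_j-h_j,\xi_j\rangle$. By (S2) this is at least $\zeta_j$, with equality when $j=i$ and $s=1$.

Greedy pruning therefore finishes block $i$ and then resets trigger $i$, leaving the residual $v_{i+1}$.

During the start block, $v=sv_p$. By (S2) and linearity, every trigger has price at least $\zeta_p$. If $v_p=0$, the start block is free and all other prices are positive. Otherwise, its elements have price at most $(\lambda+2s+1/N_p)/(2N_p)<\zeta_p$. By (S1) and (S3), elements of the other blocks have price at least $(\lambda+s+1/N_p)/N_p$, which is strictly larger. ∎

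**Dimension.** Given $d\ge32^m$, take $N=\lfloor d/9^m\rfloor\ge m$ and put all spare coordinates in the start block. Even with two additional coordinates, at most $5N_p$ lie outside that block. Hence $N_0\ge(9^p-5)N_p$, which suffices in both constructions below.

**Hilbert vectors.** Let $(\varepsilon_l)_{l\in\mathbb Z}$ be orthonormal, and define
$$h_j=\frac1\pi\sum_{l\in\mathbb Z}\frac{\varepsilon_l}{j-l+1/2},\qquad H_n=\frac1\pi\sum_{q=0}^{n-1}\frac1{q+1/2}.$$
The $h_j$ have unit norm because $\sum_l(l+1/2)^{-2}=\pi^2$. They are orthogonal because their inner products telescope after a partial fraction expansion. Also $H_n\ge\pi^{-1}\log(2n+1)$ and $2/\pi\le H_n\le\sqrt n$.

### A.4 Lower Bounds for Greedy Pruning

We begin with the simpler construction, for nearly additive gaps.

**Proof of Theorem 6.4, necessity.** Suppose $\gamma\log\log d\ge\eta>0$ along a subsequence. Since $K(\kappa,d)$ is nondecreasing in $\kappa$, we may assume equality. For large $d$, take
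$$p=1,\quad m=\lfloor\tfrac15\log_2d\rfloor,\quad\lambda=2/\gamma,\quad a_i=\frac{2H_i}{\lambda+1},\quad\xi_i=a_i\varepsilon_{i+1},\quad v_i=\sum_{l=1}^{i-1}(h_l+\xi_l).$$
Condition (S3) holds because $v_1=0$ and $\lambda\ge1$. For $j\ge i$,
$$\langle v_i,h_j\rangle=\sum_{l=1}^{i-1}\frac{a_l}{\pi(j-l-1/2)}.$$
Each term shrinks by a factor of at most three when $j$ increases by one. Since the $a_l$ are increasing, (S1) follows.

The vector $\xi_j$ is orthogonal to the earlier triggers and has a negative inner product with each of $h_1,\dots,h_j$. This gives (S2). Moreover, $\langle v_j+h_j,\xi_j\rangle=-a_jH_j$, so
$$\omega_j=2a_jH_j-a_j^2=\lambda a_j^2.$$
The triggers therefore have Bessel bound $1/\lambda$, and the total bound is $2/\lambda=\gamma$.

The set $O$ of all non-trigger coordinates has size $d-m$ and gap $(\lambda+1)m$. When the greedy path reaches block $m$, it has made $d-N-1<|O|$ resets, and its gap is at least $\lambda(m-1+\sum_{i<m}a_i^2)$. As $d\to\infty$, we have $\lambda\to\infty$ and $a_i\ge\eta/\pi-o(1)$ uniformly for $i\ge m/2$. Thus
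$$\liminf K(\kappa_d,d)\ge1+\frac{\eta^2}{2\pi^2}$$
along the subsequence. ∎

The second construction captures the dependence on $\kappa$ as well.

**Lemma A.3.** *Let $n\ge1$ and $A$ be integers with $2\le A\le\gamma H_n/72$. Let $m=25nA$ and $d\ge32^m$. There is a quadratic $(1+\frac34\gamma)$-conditioned $G$ with positive weights, and a set $O$ with $|O|\ge d-m$, such that the greedy gap exceeds*
$$\frac{\gamma H_nA}{320}\,G(O)$$
*while at least $\lfloor d/9^m\rfloor$ coordinates remain. Until then, ties for the greedy choice occur only between identical coordinates.*

*Proof.* Write $H=H_n$, and put $p=25n$, $\lambda=16/\gamma$ and $A_i=i/p$. Extend $(\varepsilon_l)$ by further orthonormal vectors $\varepsilon_i'$ and $\varepsilon^*$. Set
$$u_i=\sum_{l=i-n+1}^{i}\varepsilon_l+2\varepsilon_i',\qquad v_i=A_iu_i.$$
Note that $\|u_i\|^2=n+4\le5n$, and that $1\le A_i\le A$ for $p\le i\le m$.

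*Step 1: the conditions of Lemma A.2.* For $j\ge i$,
$$\langle u_i,h_j\rangle=\frac1\pi\sum_{q=0}^{n-1}\frac1{j-i+q+1/2}\in[3^{i-j}H,\;H].$$
This gives (S1) and (S3). Also,
$$\omega_i=2A_iH+1-(n+4)\frac{2i+1}{p^2}\ge2A_iH-\tfrac35A_i\ge A_iH.\tag{3}$$

For (S2), write $\xi_j=\dot v_j-h_j$, where
$$\dot v_j:=v_{j+1}-v_j=A_j\big(\varepsilon_{j+1}-\varepsilon_{j-n+1}+2\varepsilon'_{j+1}-2\varepsilon'_j\big)+u_{j+1}/p.\tag{4}$$
For $i<j$, this formula gives
$$\begin{aligned}\langle u_j,\dot v_j\rangle&=-5A_j+\tfrac{n-1}p\le-4A_j,&\qquad\langle u_i,\dot v_j\rangle&\ge-A_j,\\ \langle h_j,\dot v_j\rangle&\le-\tfrac2\pi A_j+\tfrac1{25}<0,&\langle h_i,\dot v_j\rangle&\ge-\sqrt2A_j-\tfrac1{25}\ge-2A_j.\end{aligned}$$
Consequently,
$$\langle v_j+h_j,\xi_j\rangle\le-4A_j^2-A_jH,\qquad\langle v_i+sh_i,\xi_j\rangle\ge-3A_j^2-A_jH.$$
This proves (S2) for $v=0$ and for $i<j$. The case $i=j$ follows from $\langle h_j,\xi_j\rangle<0$.

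*Step 2: two cancelling coordinates.* The vectors of all the blocks sum to $V=u_p+\sum_{j=p}^mh_j$, and $\|V\|^2\le2m$. Add two coordinates with vectors $-V/2\pm\sqrt m\,\varepsilon^*$, each of weight $2\lambda m$. We show that they do not disturb the order in Lemma A.2.

Let $p\le i\le m$ and $i-n<l\le i$. In the sum below, each positive term with $j\le2l-2$ cancels a negative term, so
$$\sum_{j=1}^m\frac1{j-l+1/2}\le\frac m{l-1/2}\le\frac{2m}i.$$
Thus $\langle u_i,\sum_{j=1}^mh_j\rangle\le nm/i$. By Cauchy–Schwarz, $|\langle u_i,\sum_{j=1}^{p-1}h_j\rangle|\le\sqrt{np}=5n$ and $\langle u_i,u_p\rangle\le5n$. Hence
$$\langle v_i,V\rangle\le\frac ip\Big(10n+\frac{nm}i\Big)\le\frac{11m}{25},\qquad\langle h_i,V\rangle\le1+H\le\frac m{25}.$$
Every residual along the path therefore satisfies $\langle v,V\rangle\le m/2$. Each new coordinate has price at least $2\lambda m+m/2$. This exceeds $\zeta_m$, since $\zeta_m\le3\lambda+6AH\le3\lambda+6m/25$.

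*Step 3: conditioning.* The blocks and the two new coordinates have total Bessel bound $4/\lambda$. For the triggers, (4) gives
$$\Big\|\sum_ix_i\xi_i\Big\|\le\Big(\sqrt{20}+\frac{n+2}p+1\Big)\Big(\sum_iA_i^2x_i^2\Big)^{1/2}\le6\Big(\sum_iA_i^2x_i^2\Big)^{1/2}.$$
By (3), $A_i^2\le A\omega_i/H$. The total Bessel bound is thus at most $4/\lambda+36A/H\le\frac34\gamma$.

*Step 4: the two gaps.* Let $O$ consist of all non-trigger coordinates. Their vectors sum to zero, so
$$G(O)=\lambda(n+4)+\lambda(m-p+1)+4\lambda m\le5\lambda m=80m/\gamma.$$
When the greedy path reaches block $m$, at least $N$ coordinates remain. By (3), its gap exceeds
$$H\sum_{i=p}^{m-1}A_i=H\,\frac{(m-p)(m+p-1)}{2p}\ge\frac{HAm}4.\qquad∎$$

**Proof of Theorem 6.2.** First take $w_j=1$ and $y_j=\sqrt\gamma\,(\varepsilon_j-d^{-1}\sum_{l=1}^d\varepsilon_l)$. The Bessel bound is $\gamma$, and
$$G(R)=|R|+\gamma|R|(d-|R|)/d.$$
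With $\tau=d$, exact pruning resets every coordinate. Sets of size $\lceil d/2\rceil$ have gap above $2\kappa d/9$, so $\operatorname{gr}(2\kappa\tau/9)<d/2$. This proves the theorem whenever $\Lambda(\kappa,L)\lesssim\kappa$. Since $\Lambda(\kappa,L)\le1+\gamma L$, we may assume that $L\ge50000$.

We next choose the parameters of Lemma A.3 so that $5m\le L$ and $\gamma H_nA\gtrsim\Lambda(\kappa,L)$.

- **Case $L/\kappa\le100$.** Here $\kappa\ge500$ and $\gamma\ge L/200$. Take $n=1$ and $A=\lfloor\min\{L,\gamma\}/125\rfloor$. Then $2\le A\le\gamma H_1/72$, $5m\le L$, and $\gamma H_1A\gtrsim\gamma L\gtrsim\Lambda(\kappa,L)$.
- **Case $L/\kappa>100$.** Take $n=\lceil\sqrt{L/\kappa}\,\rceil$ and $A=\lfloor\gamma H_n/72\rfloor$. Then $\Lambda(\kappa,L)\le1+\pi^2\gamma^2H_n^2$. If $A<2$, this is bounded and the first example suffices. Otherwise, $\gamma H_nA\gtrsim\Lambda(\kappa,L)$ and $5m\le2\kappa n^{3/2}\le L$.

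Take $\tau=G(O)$. For a small universal $c$, Lemma A.3 gives $\operatorname{gr}(c\Lambda(\kappa,L)\tau)\le d-N$. With $x=2^{-L}d\ge1$, we have $N>3^mx-1\ge m+x$. Therefore
$$d-N<d-m-x\le(1-2^{-L})(d-m)\le(1-2^{-L})\operatorname{ex}(\tau).\qquad∎$$

### A.5 Realization by a GP Posterior

**Proof of Theorem 6.5.** Apply Lemma A.3 in dimension $d-1$, with $A=2$ and with $n$ so large that $\gamma H_n\ge640K$. The resulting $m$ does not depend on $d$. Put $\tau=2KG(O)$. The greedy gap then exceeds $2\tau$ while at least $\lfloor(d-1)/9^m\rfloor$ coordinates remain.

Append one coordinate with vector zero and weight $2\tau/\rho$. No set containing it is feasible at threshold $\tau$. Define
$$q(x)=-\sum_jw_j(1-x_j)^2-\Big\|\sum_j(1-x_j)y_j\Big\|^2.$$
This quadratic has unique maximizer $\mathbf 1$ and gap function $G$, and $q(0)\le-2\tau/\rho$.

*The design.* Let $\{x^{(i)}\}$ consist of the default, one point with $q=-\tau/\rho$, and $\binom{d+2}2$ points near the default that are unisolvent for quadratic polynomials. Choose the last group close enough to the default that $\max_iq(x^{(i)})=-\tau/\rho$.

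*The objective.* Both kernels have the form $k(x,x')=\varphi(\|x-x'\|^2/\ell^2)$, where
$$\varphi(s)=1-c_1s+c_2s^2+o(s^2),\qquad c_1,c_2>0.$$
By unisolvence, we can prescribe the moments of order at most two of a signed measure on the design. Choose coefficients $a_i$ with zero mass, zero first moment, and second moment matrix $S$. Then $\sum_ia_i\|x-x^{(i)}\|^2$ is constant in $x$, and
$$\sum_ia_i\|x-x^{(i)}\|^4=x^\top\big(4S+2\operatorname{tr}(S)I\big)x+\text{an affine function of }x.$$
The map $S\mapsto4S+2\operatorname{tr}(S)I$ is invertible on symmetric matrices. We may therefore choose $S$ so that $c_2$ times this expression has the same quadratic part as $q$.

Next choose coefficients $a_i'$ with zero mass so that $-c_1\sum_ia_i'\|x-x^{(i)}\|^2$ corrects the linear part. For $\eta>0$, as $\ell\to\infty$,
$$f_\ell:=\eta\sum_i(\ell^2a_i+a_i')\,k(\cdot,x^{(i)})=\text{const}_\ell+\eta\ell^{-2}\big(q+o(1)\big)$$
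uniformly on $\mathbb X$. The vanishing moments give $\|\sum_ia_ik(\cdot,x^{(i)})\|_{\mathcal H_k}^2=O(\ell^{-4})$. A small fixed $\eta$ thus ensures $\|f_\ell\|_{\mathcal H_k}\le B$ for all large $\ell$.

*The posterior.* Since $f_\ell$ is a combination of kernel sections at the design points, the noise-free posterior mean is $\mu=f_\ell$.

Let $\nu_x$ be the point mass at $x$ minus its quadratic interpolation weights on the unisolvent points. Then $\sigma^2(x)\le\iint k\,d\nu_x\,d\nu_x$. The measure $\nu_x$ annihilates quadratics. Every monomial of total degree at most four in $(x,x')$ has degree at most two in one of the two arguments. Hence $\sigma^2=o(\ell^{-4})$ uniformly on $\mathbb X$.

*GP-UCB.* Up to an additive constant, $\ell^2\alpha/\eta\to q$ uniformly. Every maximizer therefore tends to $\mathbf 1$, the rescaled gap function tends to $G$, and the rescaled threshold tends to $\tau$.

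Statement 1 follows from Lemma 4.2(3). At relative threshold $\rho/K$, the limiting threshold is $2G(O)$, so statement 2 holds with $k_0=m+1$. The finitely many strict comparisons in Lemma A.3 persist for large $\ell$. BONSAI thus follows the prescribed order, up to permutations within blocks, until it stops. This proves statement 3.

*EI.* We have $|\alpha-(\mu-y_{\max})_+|\le\sigma$ and $b=0$, so $\ell^2\alpha/\eta\to(q+\tau/\rho)_+$ uniformly. The rescaled gaps tend to $\min\{G,\tau/\rho\}$, and the rescaled threshold again tends to $\tau$. Since $\tau<\tau/\rho$, the truncation affects neither feasibility nor the ordering of feasible resets. The same argument applies. ∎

### A.6 Other Pruning Rules

**Proof of Theorem 6.6.** Let $O$ satisfy $|O|=r=\operatorname{ex}(\tau)$ and $G(O)\le\tau$.

*Sorted pruning.* By (1), the prefix $R$ of length $r$ satisfies
$$G(R)\le\kappa\sum_{j\in R}G(\{j\})\le\kappa\sum_{j\in O}G(\{j\})\le\kappa^2w(O)\le\kappa^2\tau.$$

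*Continuous greedy pruning.* By (1), no element of $O$ is discarded, and $0\le G\le M:=\kappa^2d\tau$ on subsets of the remaining coordinates. Summing (2) over $O$ and applying Jensen's inequality gives
$$\langle\nabla\bar G(u),\mathbf 1_O\rangle\le2\sqrt{\kappa\tau\bar G(u)}+\kappa\tau\le\bar G(u)+2\kappa\tau.$$

Consider a run with target size $r$, and let $S$ be the set chosen in one step. The quantity $\langle\nabla\bar G(u),\mathbf 1_S-\mathbf 1_O\rangle$ is at most the $\ell_1$ error of the gradient estimate. The expectation of this error is at most $dM/(\kappa d^2)=\kappa\tau$.

The second partial derivatives of $\bar G$ are bounded by $2M$, so the Taylor remainder of one step is at most $Md^2/N^2\le\kappa\tau/N$. The iterates $u^{(i)}$ therefore satisfy
$$\mathbb E\,\bar G(u^{(i+1)})\le(1+1/N)\,\mathbb E\,\bar G(u^{(i)})+4\kappa\tau/N.$$
The final draw has expected gap at most $4(e-1)\kappa\tau<7\kappa\tau$. By Markov's inequality, it is infeasible with probability at most $1/4$.

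A sum of independent Bernoulli variables with integer mean $r$ is at least $r$ with probability at least $1/2$ (Jogdeo and Samuels, 1968). The final entries of $u$ sum to $r$, so each run succeeds with probability at least $1/4$. Repetition reduces the failure probability to at most $\delta$.

*Lower bound.* Choose $\eta\in(0,1/4)$ with $K(1+6\kappa\eta)<\kappa$. Now let $O$ be a uniformly random set of size $r=\lfloor\eta d\rfloor$, and put $s=\mathbf 1_O-(r/d)\mathbf 1$. Then $\|s\|^2\le r$.

Take $\chi\in C^2(\mathbb R)$ with $0\le\chi''\le2$, such that $\chi=0$ on $(-\infty,\eta r]$ and $\chi''=2$ on $[2\eta r,\infty)$. With unit weights, the function
$$F(z)=\kappa\|z\|^2-\frac\gamma r\,\chi(\langle s,z\rangle)$$
satisfies Definition 4.1. Since $\langle s,\mathbf 1_O\rangle\ge(1-\eta)r$,
$$G(O)\le\kappa r-\gamma r(1-3\eta)^2\le(1+6\kappa\eta)r=:\tau.$$
In particular, $\operatorname{ex}(\tau)\ge r$.

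For a fixed set $R$, Hoeffding's inequality for sampling without replacement gives $\Pr(\langle s,\mathbf 1_R\rangle>\eta r)\le e^{-2\eta^2r}$. Outside this event, $G(R)=\kappa|R|$.

Fix the rule's random seed and run it with the answers $\kappa|R|$. Suppose it makes at most $E$ evaluations. With probability at least $1-(E+1)e^{-2\eta^2r}$ over $O$, these answers are all correct and its output also satisfies $G(R)=\kappa|R|$. Since $K\tau<\kappa r$, such an output is either infeasible or has fewer than $r$ elements.

Averaging over the seed, there is a fixed $O$ on which the rule succeeds with probability at most $(E+1)e^{-2\eta^2r}$. For large $d$, the claim follows with $c'=\eta^3/2$. ∎
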